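# How overconfident can component-wise approximate Bayesian computation be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation replaces the data by summary statistics, and the usual price is a posterior that is too wide. We show that its Gibbs version, which uses one summary per component, can err in the opposite direction. Its limiting distribution may be more concentrated than the posterior given all the data, although every step draws from a correct conditional distribution. For linear or asymptotically normal summaries, the log-volume of credible ellipsoids falls short of the exact one by at most half the shortfall of mean-field variational Bayes. The constant is optimal. In every normal location model the bound is reached, up to a factor $\sqrt2$ in mean radius, by jointly sufficient summaries with compatible conditionals. For non-normal hierarchical models with a scalar hyperparameter, we maximise the asymptotic precision over summaries in closed form. The maximum exceeds the exact precision unless the score is an eigenfunction of a conditional expectation operator.

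## 1. Introduction

Approximate Bayesian computation (ABC) performs inference in models that can be simulated but whose likelihood is out of reach (Tavaré et al., 1997; Beaumont et al., 2002). It retains the parameter values whose simulated summary statistics fall close to the observed ones. At zero tolerance the output is the posterior given the summaries. Poor summaries therefore cost information but do not, on average, produce false certainty. Frazier et al. (2018) and Li & Fearnhead (2018) give the large-sample theory.

To reach higher dimensions, Clarté, Robert, Ryder & Stoehr (2021) proposed ABC-Gibbs, which updates each component in turn by an ABC step with its own small summary. Related samplers are due to Kousathanas et al. (2016), who require conditionally sufficient summaries, and Rodrigues et al. (2020), who fit the conditionals by regression. Clarté et al. give conditions for convergence and identify the limit in some cases where the conditionals are compatible, leaving its general inferential meaning open. Luciano et al. (2025) observe a truncated output under strong dependence, which they attribute to poor mixing.

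We ask whether the limit itself can be more certain than the exact posterior, and by how much. Each step discards data, which suggests that it cannot. But different steps may reuse the same information, as in loopy belief propagation (Weiss & Freeman, 2001). Earlier work on inexact Gibbs samplers studies the existence of a limit or its closeness to a target (Heckerman et al., 2000; Liu et al., 2014; Lin et al., 2026), or the covariance produced by particular parallel schemes (Johnson et al., 2013; Bărbos et al., 2017). We know of no earlier bound on overconfidence that is uniform over the summaries. We show that:

i) overconfidence is limited by the geometric mean of the exact and mean-field covariances;

ii) this limit is nearly reached in every normal location model, even with compatible conditionals;

iii) the worst case can be computed exactly for the marginals of a two-block sampler, and for a scalar hyperparameter in a non-normal hierarchical model;

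iv) the long-run covariance of the chain, unlike its stationary covariance, bounds the actual error.

The first statement is Theorem 1, complemented by Theorems 3 and 4. The second is Theorem 2, the third is Theorems 5 and 6, and the last is Proposition 1. The theorems are proved in the Supplementary Material.

## 2. Concentration of approximate Bayesian Gibbs samplers

### 2.1. Vanilla ABC and the deficit of an approximation

Let $\theta=(\theta_1,\dots,\theta_d)\in\mathbb R^p$ have blocks of sizes $p_1,\dots,p_d$, and let $x^\star$ be the observed data. Symmetric matrices are compared in the positive semidefinite order. Put $C=E\{\operatorname{var}(\theta\mid x)\}$, assumed positive definite. For any summary $s$, the law of total variance gives $E[\operatorname{var}\{\theta\mid s(x)\}]\ge C$.

We define the *deficit* of an approximation with covariance $V$ as
$$\Delta=\tfrac12\log(\det C/\det V).$$
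It is the log-ratio of the volumes of the two covariance ellipsoids, and for normal laws it is the difference of entropies. Vanilla ABC, with $V$ its average covariance, has $\Delta\le0$.

### 2.2. Gibbs sampler and mean-field approximation

Let $J=C^{-1}$. The conditionals of $\mathcal N(0,C)$ have covariances $J_{jj}^{-1}=(J_{jj})^{-1}$. Set
$$C_0=\operatorname{diag}(J_{11}^{-1},\dots,J_{dd}^{-1}),\qquad \Delta_0=\tfrac12\log(\det C/\det C_0).$$
These are the covariance and the deficit of the mean-field variational approximation of $\mathcal N(0,C)$; see Margossian & Saul (2023). By Fischer's determinant inequality, $\Delta_0>0$ unless $C$ is block diagonal.

Let $Z\sim\mathcal N(0,C)$, and let $Z'$ result from one sweep of the exact Gibbs sampler for this law, started at $Z$. We write $\gamma<1$ for the largest canonical correlation between $Z$ and $Z'$.

The geometric mean of two positive definite matrices is
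$$C\,\#\,C_0=C^{1/2}(C^{-1/2}C_0C^{-1/2})^{1/2}C^{1/2}.$$
It is symmetric in its arguments and commutes with inversion and with linear changes of variables (Bhatia, 2007, Ch. 4).

### 2.3. Component-wise ABC

> **Algorithm 1.** One sweep of ABC-Gibbs (Clarté et al., 2021).
>
> For $j=1,\dots,d$: draw $\theta_j\sim\pi(\cdot\mid\theta_{-j})$ and $x\sim f(\cdot\mid\theta)$ until $s_j(x,\theta_{-j})$ is within $\varepsilon_j$ of $s_j(x^\star,\theta_{-j})$.

Zero tolerance means exact conditioning on $s_j$. We call a sampler *affine* if its steps have the form
$$\theta_j\leftarrow m_j(x^\star)-\sum_{k\ne j}B_{jk}\theta_k+\xi_j,\tag{1}$$
where the $\xi_j$ are fresh independent draws with mean zero and covariances $\Sigma_j>0$. Set $B_{jj}=I$, and let $B_j$ be the $j$th block row of $B$. We call the sampler *honest* if
$$\Sigma_j\ge B_jCB_j^{\mathsf T}\qquad(j=1,\dots,d).\tag{2}$$
Step $j$ makes a statement about $B_j\theta$, and (2) says that it claims no more precision on this quantity than the full data provide. Conditions (1) and (2) hold exactly in three settings.

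(a) *The normal location model.* Here $x\sim\mathcal N(\theta,C)$, the prior is flat and $s_j=B_jx$. At zero tolerance, $m_j=B_jx^\star$ and (2) is an equality. A positive tolerance adds independent uniform noise on a ball. Every $B$ with identity diagonal blocks arises in this way.

(b) *Jointly normal models.* Step $j$ draws $\theta_j$ from its conditional law given any linear function of $(x,\theta_{-j})$.

(c) *Regression steps in any model with finite second moments.* Step $j$ uses the least squares regression of $\theta_j$ on a constant, some of the other parameters and arbitrary square-integrable functions of $x$. It then adds noise with the residual covariance. This is the global linear sampler of Rodrigues et al. (2020) with unlimited simulations.

In (b) and (c), the residual $R_j=B_j\theta-m_j(x)$ satisfies
$$\Sigma_j=E(R_jR_j^{\mathsf T})\ge E\{\operatorname{var}(R_j\mid x)\}=B_jCB_j^{\mathsf T},$$
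which is (2).

As for exact normal Gibbs samplers, a sweep of (1) is a noisy Gauss–Seidel iteration (Goodman & Sokal, 1989; Roberts & Sahu, 1997). Write $B=L+U$, with $U$ the strictly upper block triangular part, and put
$$\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_d),\qquad F=-L^{-1}U,\qquad\Psi=L^{-1}\Sigma L^{-\mathsf T}.$$
One sweep maps $\theta$ to $F\theta+L^{-1}(m+\xi)$. The sampler is *stable* if $F$ has spectral radius below one. Its limiting distribution then has mean $B^{-1}m(x^\star)$ and covariance
$$V=FVF^{\mathsf T}+\Psi=\sum_{k\ge0}F^k\Psi (F^k)^{\mathsf T}.\tag{3}$$

Since $V\ge\Psi$ and $\Sigma_j\ge J_{jj}^{-1}$, we have $\Delta\le\Delta_0$. Our main result halves this bound.

**Theorem 1.** *Every stable honest affine sampler satisfies*
$$\det V\ge(\det C\,\det C_0)^{1/2},\qquad\text{that is,}\qquad\Delta\le\Delta_0/2.$$

The conditionals need not be compatible, nor close to the exact ones. The proof, in Section 7.1, evaluates the residuals of the approximate steps along a sweep of the exact sampler. The constant $1/2$ is optimal for every $d\ge2$ (Remark 1). Moreover, the bound is nearly attained for every $C$.

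**Theorem 2.** *In the normal location model, fix $0<\tau\le1$, let $K=J+\tau(C\,\#\,C_0)^{-1}$, and run Algorithm 1 at zero tolerance with $s_j=(Kx)_j$. These summaries are jointly sufficient and $\Sigma_j\le(1+\tau^2)J_{jj}^{-1}$. The sampler is stable, has the exact posterior mean, and satisfies*
$$V\le(1+\tau^{-1})\,C\,\#\,C_0,\qquad \Delta\ge\max\Big\{\frac{\tau}{1+\tau}\,\frac{\Delta_0}2,\ \frac{\Delta_0}2-\frac p2\log(1+\tau^{-1})\Big\}.$$
*For $\tau=1$ its conditionals are compatible: they are those of $\mathcal N(x^\star,2K^{-1})$.*

Hence, in every normal location model, the supremum $\Delta_*$ of the deficit over stable samplers with linear summaries obeys
$$\max\Big(\frac{\Delta_0}4,\ \frac{\Delta_0}2-\frac p2\log2\Big)\le\Delta_*\le\frac{\Delta_0}2 .$$
Some choice of summaries gives a positive deficit if and only if the blocks are dependent a posteriori.

Accurate steps offer little protection. With $\tau=0.1$, every conditional variance is within 1% of the exact one. Yet $V\le11\,C\,\#\,C_0$, which under strong dependence is arbitrarily smaller than $C$ in some directions.

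A single direction can be worse than the volume suggests, because all $d$ steps may reuse the information about it.

**Theorem 3.** *Every stable honest affine sampler satisfies $V\ge d^{-1}(1-\gamma^2)^{1/2}\,C$. For $\gamma=0$, the factor $d^{-1}$ is optimal for every $d$.*

Theorem 5 below shows that the exponent $1/2$ is optimal too.

### 2.4. Large samples

Affine samplers are the large-sample limits of ABC-Gibbs in regular models. Consider a model for $n$ observations that is locally asymptotically normal at an interior point $\theta_0$, with nonsingular information $J$. We use the coordinate $h=n^{1/2}(\theta-\theta_0)$. Random probability measures $\nu_n$ are *concentrated* if
$$\lim_{r\to\infty}\limsup_nE_{\theta_0}\,\nu_n(|h|>r)=0.$$

**Theorem 4.** *Assume that for each $j$ there are matrices $B_j$ with $B_{jj}=I$, matrices $\Sigma_j>0$ and $\Sigma_j'\le\Sigma_j$, and statistics $m_{j,n}$ such that:*

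*(A1) the total variation distance between the law of step $j$ and $\mathcal N(m_{j,n}-\sum_{k\neq j}B_{jk}h_k,\Sigma_j)$ tends to zero in probability under $\theta_0$, uniformly over compact sets of $h$;*

*(A2) for each $h$, $m_{j,n}-B_jh$ converges in law to $\mathcal N(0,\Sigma_j')$ under $\theta_0+n^{-1/2}h$.*

*Then (2) holds with $C=J^{-1}$. If the chain has concentrated invariant distributions $\nu_n$, then the affine sampler is stable and $\|\nu_n-\mathcal N(B^{-1}m_n,V)\|_{TV}\to0$ in probability. In particular, $V$ obeys Theorems 1 and 3.*

The assumptions say that each step, taken alone, is asymptotically normal and has valid credible sets. Section 7.5 verifies them for summaries satisfying a local limit theorem. Some regularity of the summaries is necessary: Section 8 gives an irregular summary whose deficit is within a constant of $\Delta_0$.

## 3. Overconfidence in the hierarchical case

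### 3.1. Algorithm and theory

Consider the model $\alpha\sim\pi$, $\mu_i\mid\alpha\sim\pi(\cdot\mid\alpha)$ and $x_i\mid\mu_i\sim f(\cdot\mid\mu_i)$, independently for $i=1,\dots,n$. Write $y_i=s_\mu(x_i^\star)$.

> **Algorithm 2.** One sweep of hierarchical ABC-Gibbs (Clarté et al., 2021), with zero tolerance for the $\mu_i$.
>
> 1. Draw $\mu_i\sim\pi(\cdot\mid y_i,\alpha)$ for $i=1,\dots,n$.
> 2. Draw $\alpha\sim\pi$ and $\tilde\mu_1,\dots,\tilde\mu_n\sim\pi(\cdot\mid\alpha)$ until $|s_\alpha(\tilde\mu)-s_\alpha(\mu)|<\varepsilon_n$. If acceptance is impossible, keep the current $\alpha$.

The $\mu_i$ form a single block, so $d=2$. In this case the worst marginal covariances can be found exactly.

**Theorem 5.** *Every stable honest affine sampler with two blocks satisfies*
$$V_{jj}\ge C_{jj}\,\#\,J_{jj}^{-1}\qquad(j=1,2).$$
*In every normal location model, one pair of linear summaries gives equality for both blocks.*

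For a jointly normal hierarchy with linear summaries and zero tolerance, the covariance reported for $\alpha$ is thus at least $\operatorname{var}(\alpha\mid x)\,\#\operatorname{var}(\alpha\mid\mu)$, whatever the number of groups.

We now drop normality and let $n\to\infty$. Let $\alpha$ range over a compact interval $\mathcal A$, with a positive continuous prior density and an interior true value $\alpha_0$. Expectations without a subscript are under $\alpha_0$, and $(\mu,y)$ denotes a single group. On centred square-integrable functions of $\mu$, define
$$\langle t,u\rangle=E\{t(\mu)u(\mu)\},\qquad Tt=E[\,E\{t(\mu)\mid y\}\mid\mu\,].$$
The operator $T$, familiar from data augmentation (Liu et al., 1994), is self-adjoint with $0\le T\le1$. Let $S$ be the score of $\pi(\mu\mid\alpha)$ at $\alpha_0$, assumed centred and square-integrable. The Fisher informations in $\mu$ and in $y$ are $I_\mu=\langle S,S\rangle$ and $I_y=\langle S,TS\rangle$, and we assume $I_y>0$. In a regular model, the exact posterior given the $y_i$ has asymptotic precision $nI_y$.

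Take $s_\alpha(\mu)=n^{-1}\sum_it(\mu_i)$, with $t$ real-valued and centred. Put
$$b(\alpha)=E_\alpha(t),\qquad e_\alpha(y)=E_\alpha(t\mid y),\qquad v_\alpha(y)=\operatorname{var}_\alpha(t\mid y),$$
and let a dot denote differentiation in $\alpha$. We make three assumptions.

(H1) The functions $\dot b(\alpha)$ and $\operatorname{var}_\alpha(t)$ are continuous and positive, $E_\alpha|t|^3$ is bounded, and $\dot b(\alpha_0)=\langle t,S\rangle$.

(H2) The functions $\dot e_\alpha(y)$ and $v_\alpha(y)$ are continuous in $\alpha$, $\sup_\alpha\{|\dot e_\alpha(y)|+E_\alpha(|t|^3\mid y)\}$ is integrable, and $\dot e_{\alpha_0}(y)=\operatorname{cov}(t,S\mid y)$.

(H3) For all $\alpha\in\mathcal A$, $0\le E\{\dot e_\alpha(y)\}<\dot b(\alpha)$.

The identities in (H1) and (H2) express differentiation under the integral sign. Assumption (H3) makes the noiseless iteration a contraction.

**Theorem 6.** *(i) Assume (H1)–(H3), $n^{1/2}\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. Let $\nu_n$ be any invariant distribution of $\alpha$ under Algorithm 2. Then $\|\nu_n-\mathcal N[\hat\alpha_n,\{n\kappa(t)\}^{-1}]\|_{TV}\to0$ in probability, where*
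$$\hat\alpha_n=\alpha_0+\frac{\sum_ie_{\alpha_0}(y_i)}{n\langle t,TS\rangle},\qquad\kappa(t)=\frac{\langle t,TS\rangle\,\langle t,(2-T)S\rangle}{\langle t,(2-T)t\rangle}.$$

*(ii) Let $q=\langle TS,(2-T)^{-1}TS\rangle$. The maximum of $\kappa$ over all nonzero centred square-integrable $t$ is*
$$\kappa_*=\tfrac12\big[I_y+\{q\,(2I_\mu-I_y)\}^{1/2}\big],$$
*attained at $t_*=(2I_\mu-I_y)^{-1/2}S+q^{-1/2}(2-T)^{-1}TS$.*

*(iii) We have $I_y\le\kappa_*\le(I_yI_\mu)^{1/2}$, and $\kappa_*=I_y$ if and only if $S$ is an eigenfunction of $T$.*

The efficient summary $t=S$ gives $\kappa(S)=I_y$, as it should. Outside the eigenfunction case, some less informative summary has a larger $\kappa$. The extra precision is spurious, since $n^{1/2}(\hat\alpha_n-\alpha_0)$ has asymptotic variance $\langle t,Tt\rangle/\langle t,TS\rangle^2\ge1/I_y$ by the Cauchy–Schwarz inequality.

### 3.2. Comparison with the exact posterior

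Clarté et al. (2021) compare ABC-Gibbs with the exact posterior in a Normal–Normal model and find it overdispersed. In that model $S$ is linear in $\mu$ and both regressions defining $T$ are linear, so $S$ is an eigenfunction. It is therefore an exceptional case, in which no summary covered by Theorem 6 is overconfident.

Consider instead the threshold model $\mu_i\sim\mathcal N(\alpha,1)$, $x_i=y_i=\mathbf 1(\mu_i>0)$. Here $I_\mu=1$ and $I_y=\phi(\alpha_0)^2/[\Phi(\alpha_0)\{1-\Phi(\alpha_0)\}]$. The operator $T$ is a projection of rank one, so $q=I_y$ and $\hat\alpha_n$ is efficient.

Up to centring and scale, $t_*=\mu+c\,\mathbf 1(\mu>0)$ with $c>0$. This summary satisfies (H1) and (H2). It also satisfies (H3), because $\dot e_\alpha(y)=\operatorname{var}_\alpha(\mu\mid y)\in(0,1)$ and $\dot b\ge1$. The worst case is thus attained, and
$$\kappa_*/I_y=\tfrac12\{1+(2/I_y-1)^{1/2}\}.$$
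This ratio is unbounded as the event $y=1$ becomes rare. When the event has probability 1%, the ratio is $3.09$, and nominal 95% intervals have asymptotic coverage close to 73.5%.

## 4. An example with full dependence

The effect also arises with natural summaries. Let $\theta$ be an initial temperature at $d$ sites on a circle, observed with noise after one explicit time step of the heat equation. After rescaling, $x\sim\mathcal N(H\theta,\sigma^2I)$, where
$$(H\theta)_j=\theta_j+a(\theta_{j-1}+\theta_{j+1}),\qquad0<a<1/2.$$
Take a flat prior, and update $\theta_j$ using the reading at its own site, $s_j=x_j$, at zero tolerance.

Then $B=H$ and $\Sigma=\sigma^2I$, so the steps are the exact conditionals of a normal law with precision $H/\sigma^2$. The limiting distribution and the posterior are, respectively,
$$\mathcal N(H^{-1}x^\star,\sigma^2H^{-1}),\qquad\mathcal N(H^{-1}x^\star,\sigma^2H^{-2}).$$
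ABC-Gibbs has turned a simultaneous autoregression into the conditional autoregression with the same coefficients. The difference between the two is classical (Whittle, 1954; Besag, 1974).

Integrating over the spectrum $1+2a\cos\omega$ shows that, as $d\to\infty$, the marginal variances tend to $\sigma^2(1-4a^2)^{-1/2}$ and $\sigma^2(1-4a^2)^{-3/2}$. For $a=0.48$, credible intervals have 28% of the correct length, and a nominal coverage of 95% becomes 42%.

The usual checks do not detect this. The summaries are jointly sufficient, the conditionals are compatible and the mean is exact. Each residual $x_j^\star-(H\theta)_j$ even has the same law, $\mathcal N(0,\sigma^2)$, under both distributions.

## 5. Interpreting the limiting distribution

The preceding results show that compatibility does not make the limit a posterior distribution. The chain nevertheless contains a valid measure of uncertainty. Let $\bar\theta=B^{-1}m(x)$ be its limiting mean, with mean squared error $W=E\{(\bar\theta-\theta)(\bar\theta-\theta)^{\mathsf T}\}$. Let
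$$\Lambda=\lim_{N\to\infty}N\operatorname{var}\Big(N^{-1}\sum_{i=1}^N\theta^{(i)}\ \Big|\ x\Big)$$
be the long-run covariance of the sweeps, which is routinely estimated to assess Monte Carlo error.

**Proposition 1.** *For a stable sampler in any of the settings (a)–(c),*
$$C\le W\le d\,\Lambda,\qquad\det C\le\det W\le\det\Lambda.$$

*Proof.* Since $L(I-F)=B$, we have $\Lambda=(I-F)^{-1}\Psi(I-F)^{-\mathsf T}=B^{-1}\Sigma B^{-\mathsf T}$. With $R=B\theta-m(x)$, we also have $W=B^{-1}E(RR^{\mathsf T})B^{-\mathsf T}$, and the diagonal blocks of $E(RR^{\mathsf T})$ are at most $\Sigma_j$. The Cauchy–Schwarz inequality gives $E(RR^{\mathsf T})\le d\Sigma$, and Fischer's inequality gives $\det E(RR^{\mathsf T})\le\det\Sigma$. Finally, $W=C$ in (a), and $W\ge C$ in (b) and (c) because the posterior mean minimises the mean squared error. ∎

In Section 4, $\Lambda=\sigma^2H^{-2}$ is exactly the posterior covariance. In general the bound can be very conservative.

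## 6. Discussion

Conditioning on less data is safe for a single ABC step, but not for a cycle of such steps. With regular summaries, the volume of the resulting credible ellipsoids can shrink to about the geometric mean of the exact and mean-field volumes, and no further. A narrower output therefore need not be a better one. This matters when summaries are tuned by comparing the spread of the approximations they produce. A longer run does not help, since the defect lies in the stationary law. Blocking or reparametrising so as to reduce $\Delta_0$ limits the worst case.

Several questions remain. Theorem 4 assumes concentration at the usual rate, whereas Theorem 6 proves it. For a general $C$ we have located $\Delta_*$ only between the bounds of Section 2.3. We have also not treated the implementation that keeps the best entry of a small reference table.

# Supplementary material

## 7. Proofs of theorems

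### 7.1. Proof of Theorem 1

Let $Z,Z'$ be as in Section 2.2. The state $Z^{(j)}=(Z_1',\dots,Z_j',Z_{j+1},\dots,Z_d)$ reached after $j$ exact steps has law $\mathcal N(0,C)$. Moreover $L(Z'-FZ)=LZ'+UZ$, whose $j$th block is $B_jZ^{(j)}$. By (2),
$$\operatorname{var}\big[\{L(Z'-FZ)\}_j\big]=B_jCB_j^{\mathsf T}\le\Sigma_j.\tag{4}$$
Since $\Psi^{-1}=L^{\mathsf T}\Sigma^{-1}L$ and $\Sigma$ is block diagonal, the quadratic form $Q=(Z'-FZ)^{\mathsf T}\Psi^{-1}(Z'-FZ)$ satisfies
$$E(Q)=\sum_j\operatorname{tr}(\Sigma_j^{-1}B_jCB_j^{\mathsf T})\le p.\tag{5}$$
Given $Z,Z_1',\dots,Z_{j-1}'$, the block $Z_j'$ has covariance $J_{jj}^{-1}$. Hence
$$\det\operatorname{var}(Z,Z')=\det C\,\det C_0.\tag{6}$$

Put $\tilde F=V^{-1/2}FV^{1/2}$. By (3), $V^{-1/2}\Psi V^{-1/2}=I-\tilde F\tilde F^{\mathsf T}$, and this matrix is positive definite. So $\tilde F=O_1\operatorname{diag}(f_1,\dots,f_p)O_2^{\mathsf T}$, with $O_1,O_2$ orthogonal and $0\le f_i<1$. Setting $X=O_2^{\mathsf T}V^{-1/2}Z$ and $Y=O_1^{\mathsf T}V^{-1/2}Z'$ gives
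$$Q=\sum_{i=1}^p\frac{(Y_i-f_iX_i)^2}{1-f_i^2}.$$
With $k_i=(1+f_i)/(1-f_i)$, comparison of coefficients shows that
$$\frac{(Y_i-f_iX_i)^2}{1-f_i^2}=\frac{Y_i^2-X_i^2}2+\frac{k_i}4(Y_i-X_i)^2+\frac1{4k_i}(Y_i+X_i)^2.$$
Let $\zeta\in\mathbb R^{2p}$ have coordinates $(k_i/2)^{1/2}(Y_i-X_i)$ and $(2k_i)^{-1/2}(Y_i+X_i)$. Then $2Q=|Y|^2-|X|^2+|\zeta|^2$. As $Z$ and $Z'$ have the same law, $E|Y|^2=E|X|^2$. Thus (5) gives $\operatorname{tr}\operatorname{var}(\zeta)\le2p$, and the arithmetic–geometric mean inequality gives $\det\operatorname{var}(\zeta)\le1$.

The map $(X,Y)\mapsto\zeta$ has determinant $\pm1$. By (6),
$$1\ge\det\operatorname{var}(\zeta)=\frac{\det C\,\det C_0}{(\det V)^2}.\qquad∎$$

**Remark 1.** The constant $1/2$ is approached under weak dependence. Take scalar blocks and a strictly upper triangular $A\neq0$, with Frobenius norm $\|A\|$. In setting (a), at zero tolerance, let $J=I+\delta(A+A^{\mathsf T})$ and $B=J-\delta A/2$. The matrix $BCB^{\mathsf T}$ has the same diagonal as $I+\delta^2ACA^{\mathsf T}/4$, and $F=-\delta A/2+O(\delta^2)$. Up to $O(\delta^3)$,
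$$\log\det V=\log\det\Sigma+\|F\|^2=\delta^2\|A\|^2/2,\qquad\log\det C=\delta^2\|A\|^2.$$
Since $C_0=I$, it follows that $\Delta/\Delta_0\to1/2$ as $\delta\to0$.

### 7.2. Proof of Theorem 2

The statement is invariant under linear changes of variables within blocks, so assume $C_0=I$. Put $M=J^{1/2}=(C\,\#\,C_0)^{-1}$. Since $M_{jj}^2\le(M^2)_{jj}=I$, we have $0<M_{jj}\le I$.

The matrix $K=J+\tau M$ is invertible, so the summaries are jointly sufficient. We are in setting (a), with $B_{jk}=K_{jj}^{-1}K_{jk}$ and $\Sigma_j=K_{jj}^{-1}(KCK)_{jj}K_{jj}^{-1}$. From $KCK=J+2\tau M+\tau^2I$ we obtain
$$K_{jj}=I+\tau M_{jj},\qquad(KCK)_{jj}=(1+\tau^2)I+2\tau M_{jj}.$$
Hence $(KCK)_{jj}\le K_{jj}^2+\tau^2I\le(1+\tau^2)K_{jj}^2$, which is the stated bound on $\Sigma_j$. Also
$$(1+\tau)K_{jj}-(KCK)_{jj}=\tau(1-\tau)(I-M_{jj})\ge0.$$
So $\Sigma_j\le(1+\tau)K_{jj}^{-1}$, with equality if $\tau=1$.

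Let $\tilde V=(1+\tau)K^{-1}$. The exact Gibbs sampler for $\mathcal N(x^\star,\tilde V)$ has the same $B$ and $m$ as ours, with noise covariances $(1+\tau)K_{jj}^{-1}$. For $\tau=1$ the two samplers coincide. In general, $\tilde V-F\tilde VF^{\mathsf T}\ge\Psi>0$. This implies stability, and summing as in (3) gives
$$V\le\tilde V\le(1+\tau^{-1})M^{-1}.$$
The mean is $B^{-1}Bx^\star=x^\star$. Taking determinants yields the second lower bound on $\Delta$.

For the first, let $\lambda_i$ be the eigenvalues of $J$, so that $\Delta_0=\sum_i\log\lambda_i^{-1/2}$. By concavity of the logarithm,
$$\Delta\ge\frac12\sum_i\log\frac{1+\tau\lambda_i^{-1/2}}{1+\tau}\ge\frac{\tau}{1+\tau}\,\frac{\Delta_0}2.\qquad∎$$

### 7.3. Proof of Theorem 3

Fix $c\in\mathbb R^p$ and put $w=L^{-\mathsf T}c$. By (4), $c^{\mathsf T}(Z'-FZ)$ is a sum of $d$ terms with variances at most $w_j^{\mathsf T}\Sigma_jw_j$. Its variance is therefore at most $d\,c^{\mathsf T}\Psi c$.

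Let $a_1$ and $a_2$ be the standard deviations of $c^{\mathsf T}Z'$ and $c^{\mathsf T}FZ$, and let $g=(1-\gamma^2)^{1/2}$. The same variance is at least
$$a_1^2+a_2^2-2\gamma a_1a_2=g(a_1^2-a_2^2)+\{(1-g)^{1/2}a_1-(1+g)^{1/2}a_2\}^2.$$
Thus $\Psi\ge(g/d)(C-FCF^{\mathsf T})$. Inserting this in (3), the series telescopes to $V\ge(g/d)C$.

For optimality, take setting (a) with scalar blocks and $C=I$, so that $\gamma=0$. Let $s_1=x_1$ and $s_j=x_j+rx_1$ for $j>1$. Then $F=0$ and $V^{-1}=B^{\mathsf T}\Sigma^{-1}B$. Its first diagonal entry is $1+(d-1)r^2/(1+r^2)$, which tends to $d$ as $r\to\infty$. ∎

### 7.4. Proof of Theorem 4

Autoregressive limits are known for stochastic EM and for exact Gibbs samplers (Nielsen, 2000; Ascolani & Zanella, 2024). We need a version in which the invariant law is not known beforehand.

**Lemma 1.** *Let $P_n$ be random Markov kernels with concentrated invariant laws $\nu_n$. Let $\bar P_n(h,\cdot)=\mathcal N(Fh+a_n,\Psi)$, with $\Psi>0$ and $a_n$ bounded in probability. Suppose that $\sup_{|h|\le r}\|P_n(h,\cdot)-\bar P_n(h,\cdot)\|_{TV}\to0$ in probability for every $r$. Then $F$ has spectral radius below one, and $\|\nu_n-\mathcal N\{(I-F)^{-1}a_n,V\}\|_{TV}\to0$ in probability, with $V$ given by (3).*

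*Proof.* Invariance and concentration give $\|\nu_n-\nu_n\bar P_n\|_{TV}\to0$ in probability. Markov kernels contract total variation, so $\|\nu_n-\nu_n\bar P_n^k\|_{TV}\to0$ in probability for every fixed $k$. Now
$$\bar P_n^k(h,\cdot)=\mathcal N\Big(F^kh+\sum_{i<k}F^ia_n,\ V_k\Big),\qquad V_k=\sum_{i<k}F^i\Psi(F^i)^{\mathsf T}\ge\Psi.$$

Suppose $F$ has a left eigenvector $w^*$ with eigenvalue of modulus at least one. Then $w^*V_kw\ge k\,w^*\Psi w$, so $\det V_k\to\infty$. The density of $\nu_n\bar P_n^k$ is at most $\det(2\pi V_k)^{-1/2}$, which contradicts concentration.

The spectral radius is therefore below one. As $k\to\infty$, $\bar P_n^k(h,\cdot)$ then approaches the stated normal law uniformly for bounded $h$ and $a_n$. Let $n\to\infty$ and then $k\to\infty$. ∎

We use the convolution theorem of Hájek (1970). Under local asymptotic normality, if the rescaled error of an estimator of $B_j\theta$ has the same limit law under all local alternatives, then that law is a convolution of $\mathcal N(0,B_jJ^{-1}B_j^{\mathsf T})$ with a probability measure. By (A2), this applies to $B_j\theta_0+n^{-1/2}m_{j,n}$. Hence $\Sigma_j\ge\Sigma_j'\ge B_jJ^{-1}B_j^{\mathsf T}$, which is (2).

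By (A2), the $m_{j,n}$ are bounded in probability. So are the intermediate states of an affine sweep started in a compact set. Replacing the $d$ steps one at a time, (A1) gives the hypothesis of Lemma 1 with $a_n=L^{-1}m_n$. Finally, $(I-F)^{-1}L^{-1}=B^{-1}$. ∎

### 7.5. Checking the assumptions of Theorem 4

The next lemma adapts the standard argument for vanilla ABC (Frazier et al., 2018). Let step $j$ use a summary $s(x)$ and a tolerance $\varepsilon_n=o(n^{-1/2})$. For a centring function $b$, let $g_{n,\theta}$ be the density under $\theta$ of $n^{1/2}\{s(x)-b(\theta)+\varepsilon_n\omega\}$, where $\omega$ is independent of $x$ and uniform on the unit ball. Write $\phi_\Omega$ for the density of $\mathcal N(0,\Omega)$, and put $u=n^{1/2}\{s(x^\star)-b(\theta_0)\}$.

**Lemma 2.** *Suppose that the prior density is bounded, and is continuous and positive at $\theta_0$. Suppose that $b$ has derivative $D=(D_1,\dots,D_d)$ at $\theta_0$, and that for some $c>0$,*
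$$|b(\theta)-b(\theta_0)|\ge c|\theta_j-\theta_{0,j}|-c^{-1}|\theta_{-j}-\theta_{0,-j}|,\qquad g_{n,\theta}(z)\le c^{-1}(1+|z|)^{-p_j-1}.$$
*Suppose also that $g_{n,\theta_n}(z_n)\to\phi_\Omega(z)$ whenever $\theta_n\to\theta_0$ and $z_n\to z$. Then the law of $h_j$ drawn at step $j$ converges in total variation, uniformly for bounded $(u,h_{-j})$, to the law with density proportional to $\phi_\Omega(u-Dh)$. Moreover, (A1) and (A2) hold.*

*Proof.* With $\theta=\theta_0+n^{-1/2}h$, the density of $h_j$ is proportional to
$$\pi(\theta)\,g_{n,\theta}\big[u-n^{1/2}\{b(\theta)-b(\theta_0)\}\big].$$
Along any convergent sequence of values of $(u,h_{-j})$, this converges pointwise to $\pi(\theta_0)\phi_\Omega(u-Dh)$. It is bounded by a multiple of $(1+|h_j|)^{-p_j-1}$, so dominated convergence proves the first claim.

The lower bound on $b$ forces $D_j$ to have full column rank. The limit is therefore the normal law in (A1), with
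$$\Sigma_j=(D_j^{\mathsf T}\Omega^{-1}D_j)^{-1},\qquad B_j=\Sigma_jD_j^{\mathsf T}\Omega^{-1}D,\qquad m_{j,n}=\Sigma_jD_j^{\mathsf T}\Omega^{-1}u.$$
Under $\theta_0+n^{-1/2}h$, Scheffé's lemma shows that $u$ converges in law to $\mathcal N(Dh,\Omega)$. This gives (A1), and (A2) with $\Sigma_j'=\Sigma_j$. ∎

### 7.6. Proofs for the hierarchical case

*Proof of Theorem 5.* Change variables within blocks so that $C_{11}=I$ and $C_{22}=I$, and write $P=C_{12}$. The claimed bounds become
$$G_1=(I-PP^{\mathsf T})^{1/2},\qquad G_2=(I-P^{\mathsf T}P)^{1/2}.$$
Put $A_1=-B_{12}$ and $A_2=-B_{21}$. The nonzero eigenvalues of $F$ are those of $A_1A_2$. At stationarity,
$$V_{11}=A_1V_{22}A_1^{\mathsf T}+\Sigma_1,\qquad V_{22}=A_2V_{11}A_2^{\mathsf T}+\Sigma_2.$$

Let $\hat A_1=P(I+G_2)^{-1}$ and $\hat A_2=P^{\mathsf T}(I+G_1)^{-1}$. We have $P(I+G_2)^{-1}P^{\mathsf T}=(I+G_1)^{-1}PP^{\mathsf T}=I-G_1$. Expanding both sides then shows that
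$$B_1CB_1^{\mathsf T}+A_1G_2A_1^{\mathsf T}-G_1=(A_1-\hat A_1)(I+G_2)(A_1-\hat A_1)^{\mathsf T}\ge0.$$
By (2), $V_{11}-G_1\ge A_1(V_{22}-G_2)A_1^{\mathsf T}$, and the same holds with the indices exchanged. Iterating,
$$V_{11}-G_1\ge(A_1A_2)^k(V_{11}-G_1)\{(A_1A_2)^k\}^{\mathsf T}\longrightarrow0,$$
and likewise for $V_{22}$.

In setting (a), choose $A_j=\hat A_j$ and zero tolerance. The sampler is stable because both matrices have operator norm below one. Every inequality above is then an equality. ∎

*Proof of Theorem 6(i).* Write $\beta=\langle t,S\rangle$ and $h=n^{1/2}(\alpha-\alpha_0)$. Let $s=s_\alpha(\mu)$ and $u=n^{1/2}s$, and let $\alpha'$ be the updated value. Recall that $b(\alpha_0)=0$.

*The update of $\alpha$.* We use the non-uniform Berry–Esseen bound of Nagaev (1965). For a standardised sum of $n$ independent, identically distributed terms with standardised third absolute moment $\rho_3$, the distribution function differs from $\Phi(z)$ by at most an absolute constant times $\rho_3n^{-1/2}(1+|z|)^{-3}$.

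Regard $\mu_1,\dots,\mu_n$ as the data in Lemma 2. Then $g_{n,\alpha}$ is a difference quotient of such a distribution function over a window of length $2n^{1/2}\varepsilon_n$. Uniformly in $\alpha$ and $z$,
$$g_{n,\alpha}(z)=\phi_{\operatorname{var}_\alpha(t)}(z)+O\{n^{1/2}\varepsilon_n+(n\varepsilon_n)^{-1}\}(1+|z|)^{-3}.\tag{7}$$
So Lemma 2 applies with a single block. Uniformly for bounded $u$, the updated $h$ converges in total variation to $\mathcal N(u/\beta,\langle t,t\rangle/\beta^2)$.

If $s\in b(\mathcal A)$, then $z=n^{1/2}\{s-b(\alpha')\}$ ranges over an interval that contains $0$ and whose length tends to infinity. Its density is proportional to (7), evaluated at $\alpha'$, times a factor bounded above and below. Hence, for some constant $c$ and all large $n$,
$$E\{|b(\alpha')-s|\mid s\}\le cn^{-1/2}\qquad\{s\in b(\mathcal A)\}.\tag{8}$$

*The update of $\mu$.* Let bars denote averages over $y_1,\dots,y_n$. Given the data and $\alpha$, the statistic $s$ is an average of independent terms, with mean $\bar e_\alpha$ and variance $\bar v_\alpha/n$. Put $\psi(\alpha)=E\{e_\alpha(y)\}$. By (H2) and the uniform law of large numbers, almost surely, the derivative of $\bar e_\alpha$ converges uniformly to $\dot\psi$, and $\bar v_\alpha$ converges uniformly to $E\{v_\alpha(y)\}$. The averaged third moments stay bounded. Also
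$$\dot\psi(\alpha_0)=\langle t,(1-T)S\rangle,\qquad E\{v_{\alpha_0}(y)\}=\langle t,(1-T)t\rangle.$$
Apply Lyapunov's central limit theorem, or Chebyshev's inequality if the last variance is zero. For almost every data sequence and every $h_n\to h$, the conditional law of $u-n^{1/2}\bar e_{\alpha_0}$ converges weakly to
$$\mathcal N\{\langle t,(1-T)S\rangle h,\ \langle t,(1-T)t\rangle\}.$$

Convolution with a fixed nondegenerate normal law turns weak convergence into convergence in total variation. Moreover, $n^{1/2}\bar e_{\alpha_0}$ is bounded in probability. The kernel of a sweep therefore converges as Lemma 1 requires, with
$$F=1-\langle t,TS\rangle/\beta,\qquad\Psi=\langle t,(2-T)t\rangle/\beta^2,\qquad a_n=n^{1/2}\bar e_{\alpha_0}/\beta.$$

*Concentration.* By (H3) and compactness, $0\le\dot\psi\le r\dot b$ for some $r<1$. As $\psi(\alpha_0)=0$, we get $|\psi|\le r|b|$, and $\psi(\mathcal A)$ lies in the interior of $b(\mathcal A)$. The uniform convergence of derivatives gives, almost surely and uniformly in $\alpha$,
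$$|\bar e_\alpha-\psi(\alpha)|\le|\bar e_{\alpha_0}|+o(1)|b(\alpha)|.$$
By Chebyshev's inequality, the event $s\notin b(\mathcal A)$ then has conditional probability $O(1/n)$, uniformly in $\alpha$. Since $b$ is bounded, (8) yields constants $r'<1$ and $c'$ such that, almost surely for large $n$,
$$E\{|b(\alpha')|\mid\alpha,y_1,\dots,y_n\}\le r'|b(\alpha)|+|\bar e_{\alpha_0}|+c'n^{-1/2}.$$
Integrating against $\nu_n$ gives $\int|b|\,\mathrm d\nu_n=O_P(n^{-1/2})$. As $\dot b$ is bounded below, $\nu_n$ is concentrated.

Lemma 1 now applies. The limiting mean is $a_n/(1-F)=n^{1/2}(\hat\alpha_n-\alpha_0)$, and the limiting precision is $(1-F^2)/\Psi=\kappa(t)$. ∎

*Proof of Theorem 6(ii) and (iii).* Introduce the inner product $[t,u]=\langle t,(2-T)u\rangle$, and let $w=(2-T)^{-1}TS$. Then
$$\kappa(t)=\frac{[t,w][t,S]}{[t,t]},\qquad[w,S]=I_y,\qquad[S,S]=2I_\mu-I_y,\qquad[w,w]=q.$$
Let $\hat w$ and $\hat S$ be the corresponding unit vectors. As in the inequality of Buzano (1974),
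$$4[t,\hat w][t,\hat S]\le[t,\hat w+\hat S]^2\le2\,[t,t]\,(1+[\hat w,\hat S]),$$
with equality at $t=\hat w+\hat S=t_*$. This proves (ii).

The Cauchy–Schwarz inequality gives $q(2I_\mu-I_y)\ge I_y^2$, so $\kappa_*\ge I_y$. Equality holds exactly when $w$ is proportional to $S$, that is, when $S$ is an eigenfunction of $T$.

Finally, $\lambda^2/(2-\lambda)\le\lambda$ on $[0,1]$, so $q\le I_y$. By concavity of the square root,
$$\kappa_*\le\tfrac12I_y^{1/2}\{I_y^{1/2}+(2I_\mu-I_y)^{1/2}\}\le(I_yI_\mu)^{1/2}.\qquad∎$$

## 8. A counter-example with an irregular summary

Theorem 1 does not extend to arbitrary summaries. Take the bivariate normal location model with unit variances and correlation $\rho\in[1/2,1)$. Put $\sigma^2=1-\rho^2$, so that $\Delta_0=\log(1/\sigma)$. Update $\theta_2$ exactly, and update $\theta_1$ at zero tolerance with
$$s_1(x,\theta_2)=x_1+\rho(\theta_2-x_2)-\sigma\operatorname{sign}(\theta_2-x_2).$$
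For every $\theta$, the difference $\theta_1-s_1$ has the law of $\sigma(\xi_1+\chi)$, where $\xi_1$ is standard normal and $\chi$ is an independent random sign. The step therefore sets $\theta_1=s_1(x^\star,\theta_2)+\sigma(\xi_1+\chi)$.

The variable $w=(\theta_2-x_2^\star)/\sigma$ then evolves as
$$w'=\rho^2w-\rho\operatorname{sign}(w)+\eta,\qquad\eta=\rho(\xi_1+\chi)+\xi_2,$$
with $\xi_2$ another independent standard normal variable. The noise $\eta$ is symmetric, and $E\cosh(\eta/6)\le e^{1/24}$. Also $|\rho^2w-\rho\operatorname{sign}(w)|\le\max(|w|-1/2,\,1)$. Therefore
$$E\{\cosh(w'/6)\mid w\}\le e^{1/24}\{e^{-1/12}\cosh(w/6)+2\}\le e^{-1/24}\cosh(w/6)+3.$$
The transition density is bounded below on compact sets. By the geometric drift criterion (Meyn & Tweedie, 1993, Ch. 14–15), the chain has a unique invariant law, under which $E\cosh(w/6)\le3/(1-e^{-1/24})$.

Both components thus have stationary variance at most $c\sigma^2$, with $c$ independent of $\rho$. Since $\det C=\sigma^2$, we obtain $\Delta\ge\Delta_0-\log c$, which exceeds $\Delta_0/2$ when $\rho$ is close to one.
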